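# Stochastic Graph Partition with Detuned Edge Probabilities: How Large Can the Speed-up Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic graph partition (SGP) algorithm of Barbu and Zhu, also called Swendsen-Wang cuts, flips a random cluster built from freely chosen edge probabilities. It samples the right distribution whatever the choice. We ask how fast it can be when the choice misses the Swendsen-Wang identity by at least $\delta$ at every vertex. We work with pairwise Markov random fields with bounded potentials and a fixed number of labels, and with edge probabilities bounded away from 0 and 1. We prove three results. 1). On lattices and on planar graphs of bounded degree, the Dirichlet forms of SGP and of the Gibbs sampler agree up to a factor independent of the size of the graph. No high-temperature assumption is needed. 2). On $\mathbb Z^d$, $d\ge2$, this factor is at most $\exp(O(\delta^{-2(d-1)}))$. The order of the exponent is attained by the spectral gaps of the zero-field Ising model on tori, at any fixed temperature below the critical one. 3). In that model, setting each edge probability to the exact probability that its endpoints agree makes SGP exponentially slow, whereas the Swendsen-Wang value gives polynomial time.

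**Keywords:** graph partition, Swendsen-Wang method, Gibbs sampler, edge temperature, spectral gap, comparison of Markov chains.

## 1 Introduction

The Swendsen-Wang (SW) method [22] and its single-cluster form [25] sample a Potts model by opening each edge between equal labels with probability $1-e^{-\beta}$ and relabeling the resulting clusters. Barbu and Zhu [1] replace this number by probabilities $q_e$ learned from data, and restore detailed balance with an acceptance step. They measure a speed-up of about 100 over the Gibbs sampler. They also vary an "edge temperature", replacing $q_e$ by $q_e^T$, and find a range of values that work well. This raises a question. *If the edge probabilities are only approximately right, can the speed-up keep growing with the image?*

Earlier work falls into two groups.

The first concerns the exact SW value. On graphs of bounded degree SW is at least as fast as the Gibbs sampler, up to a constant [23]. For the zero-field Ising model it is polynomial on every graph [14], and hence exponentially faster at low temperature. Consistent external fields are treated in [9, 5], and slow mixing at first-order transitions in [13, 4].

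The second concerns free edge probabilities, which go back to Niedermayer [19] and Higdon [15]. The closest work to ours is numerical. Girardi, Penna and Branco [11, 12] simulated critical two-dimensional Potts models with a constant edge probability below the SW value. On large lattices they observed the dynamic exponent of single-site updates. We know of no proof of this, and of no general upper bound on the speed-up.

Our contributions, under the assumptions of Section 2, are as follows.

1. If the algorithm is detuned by $\delta$ at every vertex, the speed-up on lattices and on planar graphs of bounded degree is bounded independently of their size (Theorem 1, Corollary 2). This proves the observation of [11, 12] for the relaxation time counted in steps. It also covers non-critical temperatures, edge probabilities that are too large or vary from edge to edge, and data terms.

2. For the zero-field Ising model below its critical temperature, the largest speed-up over all $d$-dimensional tori of even side $L$ is $\exp(\Theta(\delta^{-2(d-1)}))$. The relaxation time is $\exp(o(L^{d-1}))$ if and only if $\delta=o(L^{-1/2})$ (Theorem 2).

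3. In the same model, perfectly learned edge probabilities are detuned, and they forfeit the exponential speed-up of SW (Corollary 3).

The proof first shows that large clusters are rarely flipped in equilibrium. This alone is not enough, because a spectral gap also depends on rare states, from which a huge cluster may be flipped with certainty. Indeed, on expanders large flips are just as rare, yet the speed-up can be exponential. The main work is to reproduce all flips by Gibbs updates with bounded congestion.

We use the comparison method of Diaconis and Saloff-Coste [6]. The rarity estimate combines two classical ideas: pattern theorems for clusters [18] and products of Hellinger affinities [16].

Section 2 gives the formulation and Section 3 the background. Section 4 bounds large flips, and Section 5 proves the comparison. Section 6 treats examples and sharpness, and Section 7 discusses limitations.

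## 2 Formulation

### 2.1 The posterior and the algorithms

Let $G=(V,E)$ be connected, with $n\ge2$ vertices and degrees at most $\Delta$. A labeling is $x\in\{1,\dots,k\}^V$, and the target is
$$\pi(x)\propto\exp\Big(\sum_v h_v(x_v)+\sum_{uv\in E}\psi_{uv}(x_u,x_v)\Big),\qquad |h_v|,|\psi_{uv}|\le B .$$
The edge probabilities satisfy $\eta\le q_e\le1-\eta$ for some $\eta>0$. The letters $c$ and $A$ denote positive constants that depend only on $\Delta,k,B,\eta$ and may change between occurrences.

Write $x^{C\to b}$ for $x$ with the set $C$ relabeled $b$. Define the *residual*
$$U(x)=\log\pi(x)+\sum_{uv\in E}\mathbf 1(x_u=x_v)\log(1-q_{uv}).$$

In these terms the algorithm of [1] reads as follows.

1. Open each monochromatic edge $e$ independently with probability $q_e$. The components of the open edges are the *clusters*.
2. Select a cluster $C$, either uniformly (SGP-1) or as the cluster of a uniform vertex (SGP-2).
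3. Propose a uniformly chosen different label $b$, and accept $y=x^{C\to b}$ with probability $\min(1,e^{U(y)-U(x)})$. Alternatively (SGP-3), draw $b$ from all labels with probability proportional to $e^{U(x^{C\to b})}$.

"SGP" means any of these versions. The joint law of the labels and the set $\omega$ of open edges is
$$\nu(x,\omega)=e^{U(x)}\prod_{e\in\omega}\frac{q_e}{1-q_e},\qquad \omega\text{ monochromatic in }x. \tag{1}$$

### 2.2 Detuning

The SW identity says that $U$ is constant. We measure its failure at a vertex $v$ by
$$\delta_v(a,b)=\max_{z\in\{a,b\}^V}|U(z^{v\to b})-U(z^{v\to a})| .$$
For $0<\delta\le1$, the algorithm is *$\delta$-detuned* if $\delta_v(a,b)\ge\delta$ for all $v$ and all labels $a\ne b$.

For a Potts prior, $\psi_e(a,b)=\beta_e\mathbf 1(a=b)$, one has
$$\delta_v(a,b)=|h_v(a)-h_v(b)|+\sum_{e\ni v}|\beta_e+\log(1-q_e)| . \tag{2}$$
So errors in the edge probabilities, of either sign, detune the algorithm whatever the data term is. Likewise, data that separate all labels at every vertex detune it whatever the edge probabilities are.

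### 2.3 Moves and Dirichlet forms

A reversible chain $\mathsf P$ has Dirichlet form $\mathcal E(f)=\frac12\sum_{x,y}\pi(x)\mathsf P(x,y)(f(x)-f(y))^2$. Its spectral gap is $\inf\mathcal E(f)/\mathrm{Var}f$, and its relaxation time is the inverse of the gap. For the random-scan Gibbs sampler,
$$n\,\mathcal E_{\rm Gibbs}(f)=\mathcal G(f):=\sum_v\mathbb E\,\mathrm{Var}(f\mid x\text{ off }v).$$

A *move* is a tuple $m=(x,C,F,b)$. Here $x$ has a constant label $a\neq b$ on $C$, and $F$ is a set of edges inside $C$ that connects $C$. Let $\nu(m)$ be $\pi(x)$ times the probability that the open edges touching $C$ are exactly $F$. Put $y=x^{C\to b}$ and $\lambda=U(y)-U(x)$. The reverse move $(y,C,F,a)$ has weight $\nu(m)e^\lambda$. Define
$$\mu(m)=\nu(m)\min(1,e^\lambda),\qquad \mathcal W(f)=\sum_m|C|\,\mu(m)\,(f(x)-f(y))^2 .$$
The weight $\mu$ is invariant under reversal.

**Lemma 1.** *For SGP and $x\ne y$,*
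$$\pi(x)\mathsf P(x,y)\le\frac An\sum_{m:\,x\to y}|C|\,\mu(m). \tag{3}$$
*Moreover $c\,\mathcal G\le n\,\mathcal E_{\rm SGP}\le A\mathcal W$. If $k=2$, then $\pi(x)\mathsf P(x,y)\ge\frac1{2n}\sum_{m:\,x\to y}\mu(m)$.*

*Proof.* SGP-2 selects $C$ with probability $|C|/n$. Given $m$, SGP-1 selects it with probability $\mathbb E[1/(1+Y)]$, where $Y$ counts the other clusters. The graph $G-C$ has an independent set of size $N\ge(n-|C|)/(\Delta+1)$. Its vertices are isolated independently, each with probability at least $\eta^\Delta$. Hence
$$\mathbb E\frac1{1+Y}\le\frac1{(N+1)\eta^{\Delta}}\le\frac A{n-|C|+1}\le\frac{A|C|}n .$$
Both selection probabilities are at least $1/n$.

The probability of adopting $b$, multiplied by $\nu(m)$, is at most $\mu(m)$. It is at least $\mu(m)/2$ if $k=2$, and at least $c\pi(x)$ if $|C|=1$. All the claims follow. *End of Proof.*

## 3 Background: small regions and the Ising model

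A set $P\subset V$ has *width at most $\kappa$* if it can be ordered so that every initial segment has at most $\kappa$ boundary edges in $G$. The next lemma is the cutwidth bound of [2].

**Lemma 2.** *If $|P|\le K$ and $P$ has width at most $\kappa$, then*
$$\mathbb E\,\mathrm{Var}(f\mid x\text{ off }P)\le AKe^{A\kappa}\sum_{v\in P}\mathbb E\,\mathrm{Var}(f\mid x\text{ off }v).$$

*Proof.* Fix the labels off $P$. Join two labelings of $P$ by changing the vertices in order. An intermediate labeling and its complementary hybrid determine the two endpoints. The product of their probabilities is within a factor $e^{A\kappa}$ of the product for the endpoints. So these paths have congestion at most $Ae^{A\kappa}$ and length at most $K$. *End of Proof.*

Only Section 6 uses the following two facts. They concern the zero-field Ising model $\pi(x)\propto\exp(\beta\sum_{uv}\mathbf 1(x_u=x_v))$, $x\in\{\pm1\}^V$, $\beta>0$.

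**Fact 1** ([14], with [24]). On every graph, the spectral gap of the SW chain is at least an inverse polynomial in $|V|$ and $|E|$.

**Fact 2** ([20, 3]; stated in this form in [10, eq. (2.1)]). Let $d\ge2$ and $\beta>\beta_c(d)$. There are $m_0,c,A>0$, depending on $d$ and $\beta$, such that on the torus $(\mathbb Z/L\mathbb Z)^d$ with $L$ even,
$$\pi\Big(\big|\textstyle\sum_vx_v\big|\le m_0L^d\Big)\le Ae^{-cL^{d-1}} .$$

## 4 Large detuned clusters are rarely flipped

We need the estimate in a form where only part of the graph is random.

Fix $\Lambda\subset V$ and labels $z$ off $\Lambda$. Draw $x$ from $\pi(\cdot\mid z\text{ off }\Lambda)$, and open the monochromatic edges inside $\Lambda$ with probabilities $q_e$. Call the joint law $\nu_\Lambda(x,\omega)$. The edges not inside $\Lambda$ are given arbitrary fixed states, regardless of labels. Let $C$ be the open component of a vertex $o$.

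Let $S$ be a set of vertices at mutual distances at least 4, whose balls of radius 2 lie in $\Lambda$. Fix labels $a\ne b$. If $x\equiv a$ on $C\cap\Lambda$, put $y=x^{C\cap\Lambda\to b}$ and
$$T=\sqrt{\frac{\nu_\Lambda(y,\omega)}{\nu_\Lambda(x,\omega)}}\;e^{\theta|S\cap C|}. \tag{4}$$
Otherwise put $T=0$.

**Lemma 3.** *There is $c>0$ such that, if the algorithm is $\delta$-detuned and $\theta=c\delta^2\le1$, then $\mathbb E\,T\le e$.*

*Proof.* The *star* of $v\in S$ consists of $v$ and its neighbors. Its *variables* are its labels and the states of all edges touching it. Different stars have disjoint variables.

Explore $C$ from $o$ by a fixed rule, always examining an edge at a vertex already reached. The exploration depends only on $\omega$. If a star not containing $o$ is touched, it is first touched through an edge $uu'$. Here $u\in C\cap\Lambda$ is outside the star and $u'$ is a neighbor of $v$. At least $|S\cap C|-1$ stars are met in this way.

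Consider such a star. Let $z^*$ attain the maximum defining $\delta_v(a,b)$, and let $a^*$ be the label in $\{a,b\}$ different from $z^*_{u'}$. For $\alpha\in\{a,b\}$ we define two *$\alpha$-patterns*. In both, $uu'$ is open, $u'$ has label $\alpha$, and the other neighbors of $v$ have the labels $z^*$. All edges touching the star, except $uu'$ and $u'v$, are closed. The two patterns differ as follows.

- Pattern 1: $u'v$ is open and $v$ has label $\alpha$.
- Pattern 2: $u'v$ is closed and $v$ has label $a^*$.

Condition on all variables outside the star, with $x_u=\alpha$. Each $\alpha$-pattern has probability at least $c$. Put $q=q_{u'v}$. As in (1), the odds of pattern 1 against pattern 2 are
$$\frac q{1-q}\ \text{ if }\alpha=a^*,\qquad \frac q{1-q}\,e^{\pm\delta_v(a,b)}\ \text{ if }\alpha\ne a^* .$$
Indeed, in the first case the two patterns have the same labels. In the second, all neighbors of $v$ carry the labels $z^*$.

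Let $p_1^\alpha,p_2^\alpha$ be the probabilities with these odds and with sum one. They are bounded below and do not depend on the conditioning. Also $|p_1^a-p_1^b|\ge c\delta$, so
$$\sqrt{p_1^ap_1^b}+\sqrt{p_2^ap_2^b}\le1-c\delta^2. \tag{5}$$

Let $\bar\alpha$ be the other label in $\{a,b\}$. Give the star the factor
$$g^\alpha=\mathbf 1(x_u=\alpha)\,e^\theta\times\begin{cases}\sqrt{p_i^{\bar\alpha}/p_i^\alpha}&\text{if it shows the }\alpha\text{-pattern }i,\\ 1&\text{otherwise.}\end{cases}$$
By (5), its mean given the outside variables is at most $e^\theta(1-c\delta^2)$. We choose $\theta$, of order $\delta^2$, so that this is at most 1.

When a star is first met, the history of the exploration and all earlier factors depend only on variables outside it. Therefore the product $G^\alpha$ of the factors over all stars met satisfies $\mathbb E\,G^\alpha\le1$.

Now suppose $x\equiv a$ on $C\cap\Lambda$. The configurations $(x,\omega)$ and $(y,\omega)$ have the same exploration. A star shows the $a$-pattern $i$ in the first exactly when it shows the $b$-pattern $i$ in the second. This is because the edge states of a pattern determine which vertices of the star belong to $C$. Thus each star met contributes $e^{2\theta}$ to $G^a(x,\omega)G^b(y,\omega)$.

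The map $(x,\omega)\mapsto(y,\omega)$ is injective, so Cauchy–Schwarz gives
$$\mathbb E\,T\le e^\theta\sum\sqrt{\nu_\Lambda(x,\omega)G^a(x,\omega)}\,\sqrt{\nu_\Lambda(y,\omega)G^b(y,\omega)}\le e^\theta .$$
*End of Proof.*

By greedy coloring, $V$ splits into $\chi=(\Delta+1)^3$ classes, each with mutual distances at least 4. We fix such a splitting.

**Corollary 1.** *If the algorithm is $\delta$-detuned, then for every $o$ and $N$,*
$$\sum_{m:\ o\in C,\ |C|\ge N}\mu(m)\le Ae^{-c\delta^2N}.$$

*Proof.* Some class contains at least $N/\chi$ vertices of $C$. Apply Lemma 3 with $\Lambda=V$ to each class and each pair of labels, using $\min(1,e^\lambda)\le e^{\lambda/2}$. *End of Proof.*

## 5 Simulating SGP by the Gibbs sampler

Call $G$ *$(\varepsilon,K,\kappa)$-fragile* if there is a random set $Z\subset V$ such that

- $\mathbb P(v\in Z)\le\varepsilon$ for every $v$, and
- every component of $G-Z$ has at most $K$ vertices and width at most $\kappa$.

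This is a quantitative form of fractional fragility [7].

**Theorem 1.** *There are $c,A>0$, depending only on $\Delta,k,B,\eta$, with the following property. If SGP is $\delta$-detuned and $G$ is $(c\delta^2,K,\kappa)$-fragile, then for every $f$,*
$$c\,\mathcal E_{\rm Gibbs}(f)\le\mathcal E_{\rm SGP}(f)\le A\,\delta^{-4}K^3e^{A\kappa}\,\mathcal E_{\rm Gibbs}(f).$$

*Proof.* By Lemma 1 it suffices to prove $\mathcal W\le A\delta^{-4}K^3e^{A\kappa}\mathcal G$.

We replace each flip by a sequence of updates of small regions. The regions that look least typical are updated first. We then bound the congestion by reconstructing the flip from an intermediate state.

Let $\theta$ be as in Lemma 3 and $\gamma=\theta/(4\chi)$. A constant $M$, depending only on $\Delta,k,B,\eta$, is fixed in Step 4. The fragility parameter $\varepsilon=c\delta^2$ is chosen after $M$.

**Step 1. Cells and good moves.** Draw $Z$, and independently one of the $\chi$ classes, uniformly. Let $S$ consist of the vertices of that class at distance at least 3 from $Z$. The components of $G-Z$ are called *pieces*. The pieces and the single vertices of $Z$ are called *cells*. Given the labels on $Z$, the pieces are independent under $\pi$.

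For a move and a cell $P$ meeting $C$, let $t_P$ count the edges that leave $P$ and have an endpoint in $C$. Put $t_J=\sum_{P\in J}t_P$ for a set $J$ of such cells, and let $t$ be the sum over all of them. Then $|C\cap Z|\le t$, and at most $t+1$ cells meet $C$ or are adjacent to it.

Call the move *good* if
$$t\le16\Delta\varepsilon|C|\quad\text{and}\quad|S\cap C|\ge|C|/(2\chi).$$
We have $\mathbb E\,t\le4\Delta\varepsilon|C|$. On average, at most $(\Delta+1)^2\varepsilon|C|$ vertices of $C$ are within distance 2 of $Z$. By Markov's inequality, for small $\varepsilon$, every move is good with probability at least $1/(2\chi)$.

It therefore suffices to fix $Z$ and $S$ and to bound the part $\mathcal W_{\rm good}$ of $\mathcal W$ that comes from good moves. Goodness is invariant under reversal. By the choice of $\varepsilon$, we may assume that $t/(\gamma|C|)$ is below any prescribed constant for good moves.

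**Step 2. Scores and clocks.** For a piece $P$ meeting $C$ define
$$\lambda_P=U(x^{C\cap P\to b})-U(x),\qquad \sigma_P=\tfrac12\lambda_P+\theta|S\cap C\cap P|-Mt_P .$$
Pieces are pairwise non-adjacent, so $\sum_P\lambda_P\ge\lambda-A|C\cap Z|$. For a good move this gives
$$\sum_P\sigma_P\ge\tfrac12\lambda+2\gamma|C|-(M+A)t\ge\tfrac12\lambda+\gamma|C| .$$

Give each such piece an independent exponential clock of rate $r_P=\max(\sigma_P,0)\le AK$. Cells in $Z$ have rate zero. Let $R$ be the total rate.

For $0<s\le1$, the set of cells that have rung by time $s$ equals $J$ with probability $e^{-sR}\prod_{P\in J}(e^{sr_P}-1)$. We have $e^{sr}-1\le se^r$ and $\min(1,e^\lambda)e^{-s\lambda/2}\le1$. Hence, for a set $J$ of pieces,
$$\min(1,e^\lambda)\,\mathbb P(\text{exactly $J$ has rung by time }s)\le e^{-s\gamma|C|}\,s^{|J|}\prod_{P\in J}e^{\sigma_P}. \tag{6}$$

**Step 3. The path.** Independently of the clocks, draw $\zeta$ from $\pi$ conditioned to agree with $x$ outside the cells that meet $C$. The reverse move gives the same law for $\zeta$. Therefore
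$$\mathcal W_{\rm good}(f)\le4\sum_{m\text{ good}}|C|\,\mu(m)\,\mathbb E(f(x)-f(\zeta))^2 .$$

Pass from $x$ to $\zeta$ by replacing the labels of one cell at a time. First take the cells that ring before time $1/8$, in the order of ringing. These are the *early* steps. Then take the remaining cells that meet $C$, in a fixed order. These are the *late* steps. For the resulting path $z_0,z_1,\dots$, Cauchy–Schwarz gives
$$(f(x)-f(\zeta))^2\le\sum_{i\ge1}2^i(f(z_{i-1})-f(z_i))^2 .$$

Consider a step that starts at $z$ and replaces the cell $Q$, the set $J$ of cells having been replaced before. Given the past, the new labels on $Q$ have density at most $Ae^{A\kappa}$ relative to $\pi(\cdot\mid z\text{ off }Q)$. The reason is that their law is a mixture of Gibbs laws on $Q$, and $Q$ has at most $\max(\kappa,\Delta)$ boundary edges.

Fix $z$, $Q$, a vertex $o\in Q$ and labels $a\ne b$. Define the congestion
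$$\Gamma=\sum_{m,J}2^{|J|}\,|C|\min(1,e^\lambda)\,\mathbb P(\text{exactly $J$ precedes }Q)\,\Phi(m,J),$$
where
$$\Phi(m,J)=\frac{\nu(m)\,\mathbb P(\zeta=z\text{ on }J)}{\pi(z)} .$$
The sum is over good moves from label $a$ to label $b$ with $o\in C$. The set $J$ ranges over sets of cells meeting $C$ with $Q\notin J$ and $x=z$ off $J$.

There are at most $Kk^2$ choices of $(o,a,b)$. Thus
$$\mathcal W_{\rm good}(f)\le AKe^{A\kappa}(\max\Gamma)\sum_Q\mathbb E\,\mathrm{Var}(f\mid x\text{ off }Q).$$
By Lemma 2, it remains to prove
$$\Gamma\le AK/\gamma^2. \tag{7}$$

**Step 4. Reconstructing the move.** For $0<\tau\le1/4$, perform the following experiment.

1. Mark each cell other than $Q$ independently: *plain* with probability $\tau$, *tilted* with probability $\tau$, and otherwise not at all.
2. Independently, give each marked piece $P$ new labels from $\pi(\cdot\mid z\text{ off }P)$. All other vertices keep the labels $z$.
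3. Open each edge that leaves a marked cell with probability $q_e$, regardless of labels. Open every other edge with probability $q_e$ if it is monochromatic.

Let $\Lambda$ be the union of the tilted pieces. Let $T$ be the variable (4) for $\Lambda$, $S\cap\Lambda$ and $o$. Given the marks, the labels and edges inside $\Lambda$ have law $\nu_\Lambda$ and are independent of everything else. So Lemma 3 yields
$$\mathbb E_\tau[\,T\mid\text{marks, edges not inside }\Lambda\,]\le e. \tag{8}$$

Split $J=J_0\cup J_1$ into disjoint parts, with $J_1$ consisting of pieces. Let $\mathcal H=\mathcal H(m,J_0,J_1)$ be the event that all of the following hold.

- Among the cells meeting or adjacent to $C$, exactly $J_0$ is plain and exactly $J_1$ is tilted.
- The new labels on the pieces of $J$ are those of $x$.
- The open edges touching $C$ are exactly $F$.

These events are pairwise disjoint. Indeed, the outcome determines $C$, $F$, $J_0$ and $J_1$. It also determines $x$, since $x=a$ on the single-vertex cells of $J$ and $x=z$ off $J$.

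*Observation 1.* We have
$$\pi(x)\,\mathbb P(\zeta=z\text{ on }J)\le e^{At_J}\,\pi(z)\prod_{\text{pieces }P\in J}\pi(x_P\mid z\text{ off }P).$$

To see this, first change $x$ to $z$ on the single-vertex cells of $J$. This changes $\pi$ by a factor at most $e^{At_J}$. The ratio of the resulting probability to $\pi(z)$ is
$$\prod_P\frac{\pi(x_P\mid z\text{ off }P)}{\pi(z_P\mid z\text{ off }P)} .$$
Next condition on $\zeta_Z$, which agrees with $z$ on $Z\setminus C$. The two boundary conditions for $P$ then differ across at most $t_P$ edges. Hence $\mathbb P(\zeta=z\text{ on }J)\le\prod_Pe^{At_P}\pi(z_P\mid z\text{ off }P)$, which proves the observation.

On the edges touching $C$, the experiment follows the usual rule for $x$, except on at most $t_J$ edges leaving cells of $J$. Each exception costs a factor no smaller than $\eta$. Together with Observation 1, this gives
$$\mathbb P_\tau(\mathcal H)\ge\tau^{|J|}(1-2\tau)^{t+1}e^{-At_J}\,\Phi(m,J).$$

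*Observation 2.* On $\mathcal H$,
$$T\ge\prod_{P\in J_1}e^{\sigma_P+(M-A)t_P}.$$

Indeed, the logarithm of the ratio in (4) is a sum over $P\in J_1$. Its term for $P$ differs from $\lambda_P$ only through the edges that leave $P$ from $C\cap P$.

The constants $A$ in the two observations do not depend on $M$. We now fix $M$ large enough that they imply
$$\tau^{|J|}(1-2\tau)^{t+1}\,\Phi(m,J)\prod_{P\in J_1}e^{\sigma_P}\le\eta^{t_J}e^{Mt_{J_0}}\,\mathbb E_\tau[T;\mathcal H]. \tag{9}$$

**Step 5. Late steps.** Let $J_1$ be the set of cells that ring by time $1/8$, and let $J_0=J\setminus J_1$. Apply (6) with $s=1/8$ and (9) with $\tau=1/4$. Since $|J|\le t$, the late steps contribute to $\Gamma$ at most
$$\sum_{m,J_0,J_1}|C|\,e^{-\gamma|C|/8}\cdot2\cdot16^te^{Mt}\;\mathbb E_{1/4}[T;\mathcal H].$$
For good moves, $16^te^{Mt}\le e^{\gamma|C|/16}$. Also $|C|e^{-\gamma|C|/16}\le16/\gamma$. By disjointness and (8), the sum is at most $A/\gamma$.

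**Step 6. Early steps.** Suppose $Q$ rings at time $s<1/8$. The density for this to happen with exactly $J$ preceding is $r_Q$ times the probability in (6).

Apply (9) with $\tau=2s$, $J_1=J$ and $J_0=\emptyset$. For good moves,
$$(1-4s)^{-(t+1)}\le e^{8s(t+1)}\le e^{1+s\gamma|C|/2}.$$
So the early steps contribute at most
$$AK\int_0^{1/8}\sum_{m,J}|C|\,e^{-s\gamma|C|/2}\,\eta^{t_J}\,\mathbb E_{2s}[T;\mathcal H]\,ds. \tag{10}$$

Bounding $|C|e^{-s\gamma|C|/2}$ by its maximum would make the integral diverge at zero. Instead we compare with an experiment that has no marks.

Let $D$ be the open component of $o$ after all marked cells are deleted. Let $j$ be the number of edges of $G$ from $D$ to marked cells. On $\mathcal H$ we have $D\subset C$ and $j\le t_J$, and $D=C$ if $j=0$. Therefore $|C|e^{-s\gamma|C|/2}\le\varphi$, where
$$\varphi=\mathbf 1(j=0)\,|D|\,e^{-s\gamma|D|/2}+\mathbf 1(j>0)\,\frac4{s\gamma}\,e^{-s\gamma|D|/4}.$$
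Both $D$ and $j$ are determined by the conditioning in (8). Hence the integrand of (10) is at most $e\,\mathbb E_{2s}[\eta^j\varphi]$.

Let $\rho(D_0)$ be the probability that $D_0$ is the cluster of $o$ when the edges are opened from $z$ by the usual rule. This event differs from $\{D=D_0\}$ only in requiring $j$ more edges to be closed. So $\eta^j\,\mathbb P(D=D_0\mid\text{marks})\le\rho(D_0)$. Moreover, some cell adjacent to $D_0$ is marked with probability at most $4s\Delta|D_0|$. It follows that
$$\mathbb E_{2s}[\eta^j\varphi]\le\sum_{D_0}\rho(D_0)\,|D_0|\Big(e^{-s\gamma|D_0|/2}+\frac{16\Delta}\gamma e^{-s\gamma|D_0|/4}\Big).$$
The law $\rho$ does not depend on $s$. The integral over $s>0$ is therefore at most $2/\gamma+64\Delta/\gamma^2$. This proves (7). *End of Proof.*

## 6 Examples – image graphs and the Ising model

### 6.1 Lattices and planar graphs

**Corollary 2.** *Suppose SGP is $\delta$-detuned.*

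*(a) If $G$ is a subgraph of $\mathbb Z^d$ or of a $d$-dimensional torus, $d\ge2$, then*
$$\mathcal E_{\rm SGP}\le\exp(A\delta^{-2(d-1)})\,\mathcal E_{\rm Gibbs},$$
*where $A$ may also depend on $d$.*

*(b) If $G$ is planar, then $\mathcal E_{\rm SGP}\le A_\delta\,\mathcal E_{\rm Gibbs}$, where $A_\delta$ depends only on $\delta,\Delta,k,B,\eta$.*

*Proof.* (a) Fragility passes to subgraphs, so consider a torus of side $L$. If $\ell\le L$, take $\lceil L/\ell\rceil$ residues modulo $L$ with gaps at most $\ell$, and rotate them uniformly. Let $Z$ be the set of vertices with some coordinate among these residues. If $\ell>L$, let $Z=\emptyset$. Using the lexicographic order, the torus is $(2d/\ell,\ell^d,A\ell^{d-1})$-fragile. Take $\ell=\lceil A\delta^{-2}\rceil$.

(b) By [17, 8], a planar graph has a random partition that cuts each edge with probability at most $\varepsilon$, and whose parts have diameter $O(1/\varepsilon)$ in the metric of $G$. Let $Z$ consist of the endpoints of the cut edges. Then $G$ is $(\Delta\varepsilon,K,\Delta K)$-fragile with $K=(\Delta+1)^{O(1/\varepsilon)}$. *End of Proof.*

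In both cases the spectral gaps of the two chains agree up to a factor independent of $n$. This compares one whole cluster step with one single-site update.

### 6.2 Perfectly learned edge probabilities

For the rest of Section 6, $\pi$ is the zero-field Ising model and constants may depend on $d$ and $\beta$. We write $t_{\rm SGP}$ and $t_{\rm Gibbs}$ for the relaxation times.

Let $\nu_0$ be the law (1) at the SW value $q=1-e^{-\beta}$. Under $\nu_0$, given $\omega$, the clusters have independent uniform labels. The SW chain has Dirichlet form $\mathbb E_0\mathrm{Var}(f\mid\omega)$. Fact 1 and the Efron–Stein inequality therefore give
$$n^{-A}\,\mathrm{Var}f\le\sum_{x,\omega,C}\nu_0(x,\omega)\,(f(x)-f(y))^2, \tag{11}$$
where $C$ ranges over the clusters of $\omega$ and $y$ is $x$ with $C$ flipped. By Lemma 1, SGP at the SW value has polynomial relaxation time.

On the other hand, let $\beta>\beta_c(d)$ and consider the torus of even side $L$. Fact 2, applied to the set $\{\sum_vx_v>0\}$, gives
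$$t_{\rm Gibbs}\ge ce^{cL^{d-1}}. \tag{12}$$

In [1], $q_e$ is meant to estimate the probability that the two ends of $e$ belong together. Suppose that the estimate is exact.

**Corollary 3.** *Let $d\ge2$, $\beta>\beta_c(d)$ and $q_{uv}=\pi(x_u=x_v)$. On the torus of even side $L\geq 4$, $t_{\rm SGP}\ge ce^{cL^{d-1}}$.*

*Proof.* Griffiths' inequality gives $q_e\ge e^\beta/(1+e^\beta)$, so
$$-\log(1-q_e)\ge\beta+\log(1+e^{-\beta}).$$
Single-site conditional probabilities are bounded below, so also $1-q_e\ge c$. By (2), the algorithm is $\log(1+e^{-\beta})$-detuned. Apply Corollary 2 and (12). *End of Proof.*

### 6.3 The largest speed-up

**Theorem 2.** *Fix $d\ge2$ and $\beta>\beta_c(d)$, and consider tori of even side $L\ge4$. Let all edges have the same probability $q$, with $|\beta+\log(1-q)|=\delta$ and $0<\delta\le\min(1,\beta/2)$.*

*(a) For every integer $2\le\ell\le L$,*
$$c\min(\delta^2L^d,L^{d-1})-A\;\le\;\log t_{\rm SGP}\;\le\;A\Big(\log L+\delta^2L^d+\frac{\delta L^d}{\sqrt\ell}+\ell^{d-1}\Big).$$

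*(b) For all sufficiently small $\delta$,*
$$\exp(c\,\delta^{-2(d-1)})\le\sup_L\frac{t_{\rm Gibbs}}{t_{\rm SGP}}\le\exp(A\,\delta^{-2(d-1)}).$$

*(c) If $\delta=\delta(L)$, then $\log t_{\rm SGP}=o(L^{d-1})$ if and only if $\delta^2L\to0$.*

*Proof.* We start with the lower bound in (a), for which we may assume $L$ is large. Here $n=L^d$. The set $X=\{\sum_vx_v>0\}$ has probability between $1/4$ and $1/2$.

A flip of fewer than $m_0n/2$ vertices can leave $X$ only from a state with $|\sum_vx_v|\le m_0n$. By Fact 2, such flips contribute at most $Ae^{-cL^{d-1}}$ to $\mathcal E_{\rm SGP}(\mathbf 1_X)$. By (3) and Corollary 1, all other flips contribute at most $Ae^{-c\delta^2n}$. This proves the lower bound.

For the upper bound we use Cheeger's inequality [21]. The gap is at least half the square of the minimum of $\mathcal E_{\rm SGP}(\mathbf 1_X)/\pi(X)$ over sets $X$ with $0<\pi(X)\le1/2$.

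Fix a grid $Z$ as in Corollary 2, with $|Z|\le2dn/\ell$. Every labeling of $Z$ has probability at least $e^{-A_1n/\ell}$, for a constant $A_1$. We distinguish two cases.

*Small sets:* $\pi(X)\le\frac12e^{-A_1n/\ell}$. Then $\pi(X\mid x_Z)\le1/2$ for every $x_Z$. Apply the Efron–Stein inequality over the pieces, then Lemmas 2 and 1:
$$\tfrac12\pi(X)\le\mathbb E\,\mathrm{Var}(\mathbf 1_X\mid x_Z)\le n\,e^{A\ell^{d-1}}\,\mathcal E_{\rm SGP}(\mathbf 1_X).$$

*Large sets:* $\pi(X)>\frac12e^{-A_1n/\ell}$. By (11), the triples $(x,\omega,C)$ with $x\in X$ and $y\notin X$ have $\nu_0$-weight at least $n^{-A}\pi(X)$.

Under $\nu_0$ and given $x$, the variable $\log(\nu/\nu_0)$ is a sum of at most $dn$ independent terms. Each has absolute value at most $A\delta$ and mean at least $-A\delta^2$. Call $(x,\omega)$ *bad* if
$$\log\frac{\nu(x,\omega)}{\nu_0(x,\omega)}<-A\delta^2n-A\delta\sqrt{nu}.$$
By Hoeffding's inequality, bad pairs have $\nu_0$-probability at most $e^{-u}$.

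Since $\nu_0(x,\omega)=\nu_0(y,\omega)$, the triples with $(x,\omega)$ or $(y,\omega)$ bad have weight at most $2ne^{-u}$. Note that $\log n\le An/\ell$. So if $u$ is a large constant times $n/\ell$, discarding these triples removes at most half of the weight.

On the remaining triples,
$$\min(\nu(x,\omega),\nu(y,\omega))\ge\nu_0(x,\omega)\,e^{-A\delta^2n-A\delta n/\sqrt\ell}.$$
The last statement of Lemma 1 now gives
$$\mathcal E_{\rm SGP}(\mathbf 1_X)\ge n^{-A}e^{-A\delta^2n-A\delta n/\sqrt\ell}\,\pi(X).$$
This completes (a).

For (b) and (c), let $0<\varepsilon<1$. Suppose that $\delta^2L\le\varepsilon^3$ and that $L$ is large in terms of $\varepsilon$. Taking $\ell=\lceil\varepsilon L\rceil$ in (a) gives
$$\log t_{\rm SGP}\le A\varepsilon L^{d-1}, \tag{13}$$
with $A$ independent of $\varepsilon$. Together with the lower bound in (a), this proves (c).

Finally, fix $\varepsilon$ small, and let $L$ be the largest even integer not exceeding $\varepsilon^3\delta^{-2}$. Then (12) and (13) give the lower bound in (b). The upper bound is Corollary 2. *End of Proof.*

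### 6.4 Bounded degree is not enough

Let $G$ have bounded degree and an even number $n$ of vertices. Suppose every set $Y$ with $|Y|\le n/2$ has at least $g|Y|$ boundary edges, for a fixed $g>0$. Then
$$\pi\Big(\sum_vx_v=0\Big)\le2^ne^{-\beta gn/2},$$
so $t_{\rm Gibbs}\ge ce^{cn}$ for large fixed $\beta$.

With $q$ as in Theorem 2, we have $\nu\ge e^{-A\delta n}\nu_0$ pointwise. Hence (11) and Lemma 1 give $t_{\rm SGP}\le n^Ae^{A\delta n}$. For a small fixed $\delta$, the speed-up is therefore exponential in $n$. Some geometric hypothesis is needed in Theorem 1.

## 7 Discussion

A footnote in [1] suggests that the sparsity of image graphs protects cluster methods from slow mixing. For detuned edge probabilities, we find that the geometry of these graphs also limits the gain. Any lattice or bounded-degree planar graph can be cut into small pieces, which the Gibbs sampler can update in bounded time.

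This is consistent with the measured factor of 100. Our bound is very large when $\delta$ is small, and Theorem 2 shows that it has to be. What a fixed mismatch excludes is a speed-up that grows without bound with the image. In the Ising model, the value that achieves such a speed-up is determined by the coupling, through $1-e^{-\beta}$. It differs from the probability that two neighbors agree.

The results have several limits. They concern one cluster flip per step, a fixed label set, and pairwise posteriors, so the region-based likelihoods of [1] are not covered. The edge probabilities must be independent of the current labeling and bounded away from 0 and 1. The mismatch must be present at every vertex.

Theorem 2(a) also shows that polynomial relaxation on the torus requires $\delta=O(\sqrt{L^{-d}\log L})$. We have not proved that this accuracy is sufficient.
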